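# A short convergence proof for an inertial spectral method for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aji et al. (AIMS Mathematics, 2023) proposed an inertial spectral projection method for systems of nonlinear equations with convex constraints. Their main theorem states that the residual norms have lower limit zero when the mapping is monotone and Lipschitz continuous and a feasible solution exists. We give a short, self-contained proof under the same assumptions. Each iteration is shown to reduce the squared distance to every solution by an explicit function of the current residual, and the theorem follows by summation. The proof uses no boundedness of the iterates, no upper bound on the spectral parameter, no subsequences and no argument by contradiction. It also shows that the whole sequence of residuals tends to zero, and it bounds the number of iterations needed to meet a given tolerance.

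**Keywords:** nonlinear monotone equations; spectral gradient method; inertial step; hyperplane projection; global convergence

**Mathematics Subject Classification:** 90C30, 90C56, 65K05

## 1. Introduction

A spectral gradient method minimizes a smooth function by moving along a positive multiple of the negative gradient. Barzilai and Borwein (BB) [1] proposed the multipliers

$$
\gamma^{long}=\frac{\|s\|^2}{\langle s,y\rangle},\qquad \gamma^{short}=\frac{\langle s,y\rangle}{\|y\|^2},
$$

where $s$ is the latest change in the iterate and $y$ is the corresponding change in the gradient. Since no matrices are involved, the same idea is attractive for large systems of equations

$$
\Gamma(m)=0,\qquad m\in C, \tag{1.1}
$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $\Gamma:\mathbb R^n\to\mathbb R^n$ is monotone.

Zhang and Zhou [2] combined a modified long BB parameter with the hyperplane projection technique of Solodov and Svaiter [3]. Yu et al. [4] treated convex constraints, and Yu, Li and Li [5] used a convex combination of the two modified parameters. Aji et al. [6] evaluated such a combination at inertial points in the sense of Polyak [7], and called the resulting algorithm iSDFM. Their main result [6, Theorem 2.7] is that $\liminf_{k\to\infty}\|\Gamma(m_k)\|=0$ when $\Gamma$ is monotone and Lipschitz continuous and (1.1) has a solution.

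The proof in [6] follows the usual pattern for this class of methods. One first bounds the iterates, the directions and the residuals at the trial points. One then shows that the trial displacements tend to zero, and finally derives a contradiction from the line search. General frameworks for such methods were given by Gonçalves and Menezes [8] and by Ou and Li [9]. Recent concise versions of the argument are due to Jin et al. [10, Lemma 4.2 and Theorem 4.1] and Hamiss et al. [11, Section 4]. They can dispense with Lipschitz continuity for suitably controlled directions, but they still rely on upper bounds for the directions and on vanishing displacements.

Our proof instead rests on a one-step decrease expressed through the residual, as in the classical analysis of the extragradient method [12]. Complexity bounds for projection methods with a line search were obtained by Kimiaei, Ibrahim and Ghaderi [13]. The closest quantitative result known to us is that of Kimiaei, Shabani and Breuß [14], who obtain the best-iterate rate $O(k^{-1/2})$ for unconstrained Lipschitz monotone equations. Their directions are rescaled to have norm between two fixed multiples of the residual norm, and their line search has no weight. The line search of iSDFM has the weight $\min\{1,\|\Gamma(\cdot)\|^{1/c}\}$, $c\ge1$, which can be arbitrarily small.

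The projection estimate and the backtracking estimate used below are standard (see [3] and [10, Lemma 4.3]). The simplification lies in how they are joined. We bound the current residual and the trial residual by one quantity proportional to the step length. This single bound handles the weight and replaces all the boundedness arguments. Under the three assumptions of [6], we obtain the following:

- A proof of [6, Theorem 2.7] that needs only one preliminary fact, a lower bound on the step length.
- The stronger conclusion $\|\Gamma(m_k)\|\to0$ for every infinite run, together with convergence of the iterates to a solution.
- Termination within $O(Tol^{-2-2/c})$ iterations for a tolerance $Tol\in(0,1]$.

Section 2 states the algorithm and proves these results. Section 3 concludes.

## 2. The algorithm and its convergence analysis

**Definition 2.1.** *The projection $P_C(m)$ is the point of $C$ nearest to $m\in\mathbb R^n$.*

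The only result we quote is the elementary property

$$
\|P_C(m)-\overline m\|\le\|m-\overline m\|,\qquad m\in\mathbb R^n,\ \overline m\in C. \tag{2.1}
$$

**Definition 2.2.** *The mapping $\Gamma$ is monotone if $\langle\Gamma(m)-\Gamma(\overline m),m-\overline m\rangle\ge0$ for all $m,\overline m\in\mathbb R^n$. It is Lipschitz continuous with constant $L>0$ if $\|\Gamma(m)-\Gamma(\overline m)\|\le L\|m-\overline m\|$ for all $m,\overline m\in\mathbb R^n$.*

We write $\Gamma_k=\Gamma(m_k)$ and $w(a)=\min\{1,a^{1/c}\}$ for $a\ge0$.

---

**Algorithm 1** (iSDFM, Aji et al. [6]).

**Input:** $m_{-1},m_0\in C$; $\eta\in(0,2)$; $\kappa,r>0$; $\sigma,\mu,\varsigma,\alpha_k\in(0,1)$; $c\ge1$; $Tol\ge0$.

**Step 0:** Put $k=0$, $\gamma_0=1$ and $i_0=m_0+\alpha_0(m_0-m_{-1})$.

**Step 1:** Stop if $\|\Gamma_k\|\le Tol$. Otherwise put $t_k=-\gamma_k\Gamma_k$, where for $k\ge1$

$$
s_k=i_k-i_{k-1},\qquad y_k=\Gamma(i_k)-\Gamma(i_{k-1})+rs_k,
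$$

$$
\theta_k=1-\frac{\mu\,\langle\Gamma_k,s_k\rangle^2}{\max\{\|\Gamma_{k-1}\|,\|\Gamma_k\|\}^2\,\|s_k\|^2},\qquad
\gamma_k=(1-\theta_k)\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}+\theta_k\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}. \tag{2.2}
$$

**Step 2:** Let $\Lambda_k$ be the first number $\Lambda$ in the list $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which

$$
-\langle\Gamma(m_k+\Lambda t_k),t_k\rangle\ge\sigma\Lambda\|t_k\|^2\,w\big(\|\Gamma(m_k+\Lambda t_k)\|\big), \tag{2.3}
$$

and put $p_k=m_k+\Lambda_kt_k$.

**Step 3:** Stop if $\Gamma(p_k)=0$. Otherwise put

$$
m_{k+1}=P_C\left[m_k-\eta\,\frac{\langle\Gamma(p_k),m_k-p_k\rangle}{\|\Gamma(p_k)\|^2}\,\Gamma(p_k)\right]. \tag{2.4}
$$

**Step 4:** Put $i_{k+1}=m_{k+1}+\alpha_k(m_{k+1}-m_k)$, increase $k$ by one and return to Step 1.

---

**Remark 2.3.** *Three conventions are used in this statement.*

*(a) In [6] the quotients in (2.2) are written with $i_{k+1}-i_k$. We use the two latest inertial points available when $t_k$ is computed. The proof is valid for any two distinct points, so it does not depend on the indexing.*

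*(b) If $s_k=0$, then (2.2) is undefined, and we take $\gamma_k=1$. Any other choice bounded below by a positive constant changes only the constant $\lambda_*$ below.*

*(c) We allow $Tol=0$, since the convergence theorem concerns infinite runs. Positive tolerances are treated in Corollary 2.6.*

The assumptions are those of [6]:

$(A_1)$ $\Gamma$ is monotone.

$(A_2)$ $\Gamma$ is Lipschitz continuous with constant $L$.

$(A_3)$ Problem (1.1) has a solution.

Put $\lambda_k=\Lambda_k\gamma_k$, so that $p_k=m_k-\lambda_k\Gamma_k$, and define

$$
\lambda_*=\min\left\{\kappa,\ \frac{\kappa r}{(L+r)^2},\ \frac{\varsigma}{L+\sigma}\right\}.
$$

**Lemma 2.4.** *Under $(A_1)$ and $(A_2)$, every line search in Algorithm 1 terminates, and $\lambda_k\ge\lambda_*$.*

*Proof.* Suppose that $\gamma_k$ is given by (2.2). By $(A_1)$ and $(A_2)$, we have $\langle s_k,y_k\rangle\ge r\|s_k\|^2>0$ and $\|y_k\|\le(L+r)\|s_k\|$. The Cauchy–Schwarz inequality shows that $\theta_k\in[0,1]$ and that the long BB quotient is at least the short one. Hence

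$$
\gamma_k\ge\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}\ge\frac r{(L+r)^2}.
$$

Otherwise $\gamma_k=1$. In both cases $\kappa\gamma_k\ge\lambda_*$.

After division by $\gamma_k$, the test (2.3) reads, with $\lambda=\Lambda\gamma_k$,

$$
\langle\Gamma(m_k-\lambda\Gamma_k),\Gamma_k\rangle\ge\sigma\lambda\|\Gamma_k\|^2\,w\big(\|\Gamma(m_k-\lambda\Gamma_k)\|\big). \tag{2.5}
$$

By $(A_2)$, the left side is at least $(1-L\lambda)\|\Gamma_k\|^2$. Since $w\le1$, every positive $\lambda\le1/(L+\sigma)$ passes the test. Thus the search terminates, and either $\lambda_k=\kappa\gamma_k$ or the rejected value $\lambda_k/\varsigma$ exceeds $1/(L+\sigma)$. $\square$

**Theorem 2.5.** *Assume $(A_1)$–$(A_3)$, let $\widehat m$ be any solution of (1.1), and put $\delta=\eta(2-\eta)\sigma^2\lambda_*^4/4$. Whenever Algorithm 1 produces $m_{k+1}$,*

$$
\|m_{k+1}-\widehat m\|^2\le\|m_k-\widehat m\|^2-\delta\,\|\Gamma_k\|^2\,w(\|\Gamma_k\|)^2. \tag{2.6}
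$$

*In particular, if the sequence $\{m_k\}$ is infinite, then*

$$
\lim_{k\to\infty}\|\Gamma(m_k)\|=0.
$$

*Proof.* Put $G=\Gamma(p_k)$, $u=G/\|G\|$ and $d=\langle u,m_k-p_k\rangle$, so that (2.4) becomes $m_{k+1}=P_C[m_k-\eta du]$.

Since $\lambda_k\ge\lambda_*$ and $L\le1/\lambda_*$, both $\|\Gamma_k\|$ and $\|G\|$ are at most

$$
(1+L\lambda_k)\|\Gamma_k\|\le\frac{2\lambda_k}{\lambda_*}\|\Gamma_k\|=:B.
$$

The function $w$ is nondecreasing, while $w(a)/a=\min\{a^{-1},a^{1/c-1}\}$ is nonincreasing because $c\ge1$. Therefore $w(\|G\|)/\|G\|\ge w(B)/B\ge w(\|\Gamma_k\|)/B$, and (2.5) gives

$$
d=\frac{\lambda_k\langle G,\Gamma_k\rangle}{\|G\|}
\ge\sigma\lambda_k^2\|\Gamma_k\|^2\,\frac{w(\|\Gamma_k\|)}{B}
\ge\frac{\sigma\lambda_*^2}{2}\,\|\Gamma_k\|\,w(\|\Gamma_k\|). \tag{2.7}
$$

By $(A_1)$ and $\Gamma(\widehat m)=0$, we have $\langle u,p_k-\widehat m\rangle\ge0$, that is, $\langle u,m_k-\widehat m\rangle\ge d$. As $d\ge0$, (2.1) yields

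$$
\|m_{k+1}-\widehat m\|^2\le\|m_k-\widehat m-\eta du\|^2\le\|m_k-\widehat m\|^2-\eta(2-\eta)d^2.
$$

Together with (2.7), this proves (2.6). Summing (2.6) over all completed iterations gives

$$
\sum_k\min\big\{\|\Gamma_k\|^2,\ \|\Gamma_k\|^{2+2/c}\big\}\le\frac{\|m_0-\widehat m\|^2}{\delta}. \tag{2.8}
$$

In an infinite run the terms of this series tend to zero, and hence so does $\|\Gamma_k\|$. $\square$

This completes the proof of [6, Theorem 2.7]. The next result records two further consequences.

**Corollary 2.6.** *Assume $(A_1)$–$(A_3)$, and let $\widehat m$ and $\delta$ be as in Theorem 2.5.*

*(i) If $0<Tol\le1$, then Algorithm 1 stops, in Step 1 or Step 3, after at most $\delta^{-1}\|m_0-\widehat m\|^2\,Tol^{-2-2/c}$ updates (2.4).*

*(ii) If $\{m_k\}$ is infinite, then it converges to a solution of (1.1).*

*Proof.* (i) An update is made only when $\|\Gamma_k\|>Tol$, so each update contributes at least $Tol^{2+2/c}$ to the sum in (2.8).

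(ii) By (2.6), the sequence $\{m_k\}\subset C$ is bounded, so it has a cluster point $m^*\in C$. Theorem 2.5 and continuity give $\Gamma(m^*)=0$. By (2.6) with $\widehat m=m^*$, the sequence $\|m_k-m^*\|$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. $\square$

**Remark 2.7.** *The proof of Theorem 2.5 omits the following parts of the argument in [6]:*

- *the boundedness of $\{m_k\}$, $\{i_k\}$, $\{p_k\}$, $\{\Gamma_k\}$ and $\{\Gamma(p_k)\}$;*
- *the upper bounds on $\gamma_k$ and $\|t_k\|$;*
- *the three-case verification of sufficient descent;*
- *the limit $\Lambda_k\|t_k\|\to0$ and the concluding contradiction.*

*No upper bound on the step is needed because $B$ is only linear in $\lambda_k$, whereas the numerator in (2.7) is quadratic in $\lambda_k$. Since compactness is not used, Lemma 2.4 and Theorem 2.5 hold with the same proofs in any real Hilbert space.*

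**Remark 2.8.** *The proof also avoids two steps of [6] that need correction. Inequality (2.35) there is deduced from $w\le1$, although a lower bound on $w$ is required. The step-size bound (2.39) there is stated with a maximum, which would force $\Lambda_k=\kappa$, whereas backtracking gives only a minimum. Theorem 2.5 confirms that the main theorem of [6] is nevertheless correct.*

## 3. Conclusions

For a monotone, Lipschitz continuous mapping with a zero in $C$, the global convergence of iSDFM follows from a lower bound on the step length and the single inequality (2.6). The same inequality gives convergence of the iterates and an explicit iteration bound, which we do not claim to be sharp. The inertial step and the BB formulas enter only through a positive lower bound on $\gamma_k$. The proof therefore applies to any other choice of spectral parameter that has such a bound and is used with (2.3) and (2.4).
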